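# A Lipschitz Robinson–Ursescu Theorem from Hilbert Spaces to $\ell_\infty$ and $C^*$-Algebras with Applications to Infinite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a closed and convex multifunction from a Hilbert space to $\ell_\infty(T)$, $C(T)$, or an arbitrary $C^*$-algebra. We prove that near every interior point of the range of $F$ the inverse has a Lipschitz selection through any prescribed solution. The infimum of the Lipschitz constants of such selections lies between the exact regularity bound of $F$ and $21$ times this bound. The domain may be any 2-uniformly convex space, at the cost of its convexity constant. The proof rests on a noncommutative Feynman–Kac representation for reversible Markov chains. We also show, for $1<q<\infty$ and $1\le p\le\infty$, that all regular closed and convex multifunctions from $L_q$ to $L_p$ admit such selections if and only if $p=1$ or $q\le2\le p$. For regular infinite convex systems with weak\* closed constraints and uniform-norm perturbations, we obtain solution maps that are Lipschitz in a weaker Hilbert norm.

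**Key Words:** variational analysis, convex multifunctions, metric regularity, Lipschitz selections, infinite systems

**AMS Classification:** 49J53, 54C65, 46B80, 90C34

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces. We write $\mathbb B_r(x)$ for closed balls and $\mathbb B_X$ for the closed unit ball. A multifunction $F\colon X\rightrightarrows Y$ is *closed and convex* if its graph is. It is *metrically regular* around $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\kappa>0$ if
$$d\big(x;F^{-1}(y)\big)\le\kappa\, d\big(y;F(x)\big)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$
The infimum of these moduli is the *exact regularity bound* $\operatorname{reg}F(\bar x,\bar y)$.

By the Robinson–Ursescu theorem [1, 2], a closed and convex $F$ is metrically regular around $(\bar x,\bar y)$ exactly when $\bar y\in\operatorname{int}(\operatorname{rge}F)$. Under this condition Mordukhovich and Nghia [3, Theorem 3.1] proved the $\varepsilon$-coderivative formula
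$$\operatorname{reg}F(\bar x,\bar y)=\lim_{\varepsilon\downarrow0}\,\sup\Big\{\|y^*\|\ \Big|\ \exists\,x^*\in\mathbb B_{X^*}:\ \langle y^*,y-\bar y\rangle-\langle x^*,x-\bar x\rangle\le\varepsilon\ \text{ on }\operatorname{gph}F\Big\};\tag{1.2}$$
see also [4]. Their motivation, like that of [5], comes from infinite constraint systems, whose perturbations are measured in the *uniform norm* of $\ell_\infty(T)$ or $C(T)$.

Estimate (1.1) says that after each perturbation some solution can be found nearby. It does not provide a single rule $y\mapsto s(y)$ that solves the inclusion $y\in F(x)$ stably. We ask whether such a rule exists and whether the exact bound controls it. Put
$$\operatorname{sel}F(\bar x,\bar y):=\inf\big\{L\ \big|\ F^{-1}\text{ has an }L\text{-Lipschitz selection }s\text{ near }\bar y\text{ with }s(\bar y)=\bar x\big\},$$
where $\inf\emptyset:=\infty$.

Theorems of Bartle–Graves type give selections that are continuous and calm at the reference point [6, 7], or pointwise Lipschitz on a dense set [8]. For $X=\mathbb R^n$ the Steiner point gives Lipschitz selections, but it loses a factor of order $\sqrt n$. No Lipschitz selector of all bounded closed convex sets exists in infinite dimensions [9]. Some restriction on the spaces is unavoidable, because a linear surjection onto a separable space has a Lipschitz right inverse only if it has a linear one [10].

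Our main result states that, for $X$ Hilbert, every closed and convex $F$ with $\bar y\in\operatorname{int}(\operatorname{rge}F)$ satisfies
$$\operatorname{reg}F(\bar x,\bar y)\le\operatorname{sel}F(\bar x,\bar y)\le21\operatorname{reg}F(\bar x,\bar y)\tag{1.3}$$
whenever $Y$ is $\ell_\infty(T)$, $C(T)$, $Z\times\ell_\infty(T)$ with $Z$ Hilbert and the maximum norm, or any $C^*$-algebra. Thus (1.2) calculates the best stability constant of a solution rule up to an absolute factor. The factor does not depend on the dimension of $X$, on the number of constraints, or on the size of the matrices when perturbations are measured in the spectral norm. We know of no earlier result of this kind for the uniform or the operator norm.

The conclusion is specific to these norms. It fails for $Y=\ell_p$ with $1<p<2$, although this space is a subspace of $\ell_\infty$ and every linear surjection defined on a Hilbert space has a linear right inverse. The linear prototype of our theorem is the lifting of operators from a $C^*$-algebra into a quotient of a 2-uniformly convex space. That lifting follows from the Grothendieck–Pisier factorization and Maurey's extension theorem; see [11, 12].

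The reduction of a Lipschitz problem to inequalities for reversible Markov chains follows Ball's approach to Lipschitz extension [13]. Section 2 adapts the variance bound of Kipnis and Varadhan [14] and the forward–backward martingale decomposition of Lyons and Zheng [15], which was used for Banach spaces in [16]. These tools suffice when $Y$ is 2-uniformly smooth, but for $\ell_\infty^m$ they lose a factor $\sqrt{\log m}$.

The new ingredient is Theorem 3.4. It represents a Lipschitz function on a chain, with values in a $C^*$-algebra, as the conditional expectation of one *bounded* path functional at all times simultaneously. The construction is inspired by the imaginary Riesz products of Salem and Zygmund [17], and it plays the role that truncation plays in the noncommutative Khintchine inequality [18]. The recent endpoint results [19, 20] concern Lipschitz extension into $L_1$ and $\ell_1$ and are not used here.

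Section 2 collects the preliminaries. Section 3 proves the main theorem. Section 4 determines the pairs of Lebesgue spaces, with reflexive domain, for which Lipschitz selections always exist. Section 5 gives applications to infinite systems.

## 2 Preliminaries

We say that $Y$ is of *operator type* if it is isometric to the range of a real-linear contractive projection in a $C^*$-algebra. This class contains the following spaces:

- all $C^*$-algebras, regarded as real Banach spaces, and their self-adjoint parts;
- the real spaces $\ell_\infty(T)$, $c_0$, $C(T)$, and $L_\infty(\mu)$;
- spaces of real matrices, rectangular or symmetric, with the spectral norm;
- every Hilbert space $Z$. To see this, fix a unit vector $e\in Z$, identify $z$ with the operator $\langle\cdot,e\rangle z$ on the complexification of $Z$, and use the projection $A\mapsto\langle\cdot,e\rangle\operatorname{Re}(Ae)$.

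The class is closed under products with the supremum norm.

A Banach space $E$ is *2-smooth* with constant $\sigma\ge1$ if
$$\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2\sigma^2\|b\|^2\quad\text{for all }a,b\in E.$$
In this case $\Phi:=\|\cdot\|^2$ is Gâteaux differentiable and $t\mapsto\Phi(a+tb)-\sigma^2t^2\|b\|^2$ is concave. Hence
$$\Phi(a+b)\le\Phi(a)+\Phi'(a)b+\sigma^2\|b\|^2.\tag{2.1}$$
We call $X$ *2-convex* with constant $\gamma$ if $X^*$ is 2-smooth with constant $\gamma$. This is equivalent to uniform convexity of power type 2, and it implies reflexivity. Hilbert spaces have $\sigma=\gamma=1$. The space $L_p$ is 2-smooth for $2\le p<\infty$, and $L_q$ is 2-convex for $1<q\le2$; see [21].

A *reversible chain* consists of a finite set $I$, a strictly positive probability vector $(\pi_i)$, and rates $a_{ij}\ge0$ with $a_{ii}=0$ and $\pi_ia_{ij}=\pi_ja_{ji}$. Its generator is
$$(\mathcal Gf)_i:=\sum_ja_{ij}(f_j-f_i).$$
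Unless stated otherwise, $(\xi_t)_{0\le t\le\tau}$ denotes the corresponding stationary continuous-time Markov process, and $f(\xi_t):=f_{\xi_t}$. The law of this process is invariant under time reversal. Given $\xi_t=i$, the future $(\xi_{t+r})$ and the reversed past $(\xi_{t-r})$ are independent chains with rates $a_{ij}$ started at $i$.

We use the standard compensation formula: inside an expectation, a sum of predictable terms over the jumps may be replaced by the time integral of these terms against the rates. All moments below are finite, since the number of jumps is dominated by a Poisson variable.

**Lemma 2.1 (martingale estimates).** *Let $E$ be 2-smooth with constant $\sigma$, and let $J_{ij}=-J_{ji}\in E$. Put $f_i:=\sum_ja_{ij}J_{ij}$, $e_i:=\sum_ja_{ij}\|J_{ij}\|^2$, and*
$$M_t:=\sum_{0<r\le t}J_{\xi_{r-}\xi_r}-\int_0^tf(\xi_r)\,dr,$$
*where the sum is taken over the jump times.*

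(i) *For any initial law, $\mathbb EM_t=0$ and $\mathbb E\|M_t\|^2\le\sigma^2\int_0^t\mathbb E\,e(\xi_r)\,dr$.*

(ii) *For the stationary chain, $\mathbb E\big\|\int_0^\tau f(\xi_t)\,dt\big\|^2\le\sigma^2\tau\sum_i\pi_ie_i$.*

**Proof.** The function $\Phi$ is $C^1$ on the finite-dimensional span of the $J_{ij}$. The compensation formula gives $\mathbb EM_t=0$ and
$$\mathbb E\,\Phi(M_t)=\mathbb E\int_0^t\sum_ja_{\xi_rj}\Big[\Phi(M_r+J_{\xi_rj})-\Phi(M_r)-\Phi'(M_r)J_{\xi_rj}\Big]dr.$$
Thus (i) follows from (2.1).

Let $\widehat M_\tau$ be the value of $M_\tau$ on the reversed path. It has the same law as $M_\tau$. By antisymmetry, $M_\tau+\widehat M_\tau=-2\int_0^\tau f(\xi_t)\,dt$. Now (ii) follows from (i) and the triangle inequality in $L_2$. $\triangle$

For $i\in I$ define a probability measure on the space of paths by
$$\nu_i(\cdot):=\frac1\tau\int_0^\tau\mathbb P(\,\cdot\mid\xi_t=i)\,dt.\tag{2.2}$$

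**Lemma 2.2 (averaging along paths).** *Let $X$ be 2-convex with constant $\gamma$, and let $v$ be a square-integrable $X$-valued function of the path. Then the vectors $x_i:=\int v\,d\nu_i$ satisfy*
$$D:=\sum_{i,j}\pi_ia_{ij}\|x_i-x_j\|^2\le\frac{4\gamma^2}{\tau}\,\mathbb E\|v\|^2.$$

**Proof.** Choose $J_{ij}=-J_{ji}\in X^*$ with $\langle J_{ij},x_i-x_j\rangle=\|J_{ij}\|^2=\|x_i-x_j\|^2$, and let $f$ be as in Lemma 2.1. Reversibility and (2.2) give
$$D=2\sum_i\pi_i\langle f_i,x_i\rangle=\frac2\tau\,\mathbb E\Big\langle\int_0^\tau f(\xi_t)\,dt,\ v\Big\rangle.$$
By the Cauchy–Schwarz inequality and Lemma 2.1(ii) in $X^*$, the right-hand side is at most $2\tau^{-1}\gamma(\tau D)^{1/2}(\mathbb E\|v\|^2)^{1/2}$. The claim follows. $\triangle$

## 3 Lipschitz Selections for Closed and Convex Multifunctions

In this section $F\colon X\rightrightarrows Y$ is closed and convex, and $(\bar x,\bar y)\in\operatorname{gph}F$. The following theorem is our main result.

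**Theorem 3.1 (Lipschitz Robinson–Ursescu theorem).** *Let $X$ be 2-convex with constant $\gamma$, and let $Y$ be of operator type.*

(i) *If $\mathbb B_\delta(\bar y)\subset F(\mathbb B_R(\bar x))$ for some $\delta,R>0$, then $F^{-1}$ has a selection $s$ on $\mathbb B_{\delta/5}(\bar y)$ with $s(\bar y)=\bar x$ and Lipschitz constant at most $21\gamma R/\delta$.*

(ii) *If $\bar y\in\operatorname{int}(\operatorname{rge}F)$, then*
$$\operatorname{reg}F(\bar x,\bar y)\le\operatorname{sel}F(\bar x,\bar y)\le21\gamma\operatorname{reg}F(\bar x,\bar y).$$

The proof passes through a property of the space $Y$ alone.

**Definition 3.2 (representation property).** *The space $Y$ has the representation property with constant $\beta\ge1$ if the following holds. For every reversible chain, every $\tau>0$, and all $y_i\in Y$ satisfying*
$$\|y_i\|\le\sqrt\tau\quad\text{and}\quad\sum_ja_{ij}\|y_i-y_j\|^2\le1\qquad(i\in I),\tag{3.1}$$
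*there is a strongly measurable $Y$-valued function $U$ of the path $(\xi_t)_{0\le t\le\tau}$ such that*
$$\mathbb E[U\mid\xi_t=i]=y_i\quad\text{and}\quad\mathbb E\big[\|U\|^2\mid\xi_t=i\big]\le\beta^2\tau\qquad(i\in I,\ 0\le t\le\tau).\tag{3.2}$$

We first represent unitary-valued functions. In a commutative algebra one could use the scalar Feynman–Kac potential $-\mathcal Gu/u$, whose large part is purely imaginary. In general the future of the path requires the potential $-(\mathcal Gu)u^{-1}$, while the past requires $-u^{-1}(\mathcal Gu)$. The $4\times4$ matrix potential below meets both requirements and has a small Hermitian part.

**Lemma 3.3 (Feynman–Kac representation of unitaries).** *Consider a reversible chain and unitary elements $u_i$ of a unital $C^*$-algebra $\mathfrak B$ with $\sum_ja_{ij}\|u_i-u_j\|^2\le\lambda$ for all $i$. For every $\tau>0$ there is a strongly measurable $\mathfrak B$-valued function $W$ of the path such that*
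$$\|W\|\le\tfrac32e^{\lambda\tau/2}\quad\text{and}\quad\mathbb E[W\mid\xi_t=i]=u_i\qquad(i\in I,\ 0\le t\le\tau).$$

**Proof.** Put $g_i:=-(\mathcal Gu)_i=\sum_ja_{ij}(u_i-u_j)$. Define a row, a column, and a matrix over $\mathfrak B$ by
$$\varphi_i:=\begin{pmatrix}u_i&1&0&1\end{pmatrix},\qquad\psi_i:=\begin{pmatrix}1\\u_i\\1\\0\end{pmatrix},\qquad V_i:=\begin{pmatrix}0&0&0&-g_i^*\\0&0&g_i&0\\0&-g_i^*&g_i^*u_i&g_i^*\\g_i&0&-g_i&u_ig_i^*\end{pmatrix}.$$
Then $\|\varphi_i\|=\|\psi_i\|=\sqrt3$ and $\varphi_i\psi_i=2u_i$. Direct multiplication gives $V_i\psi_i=(0,g_i,0,0)^{\top}$ and $\varphi_iV_i=(g_i,0,0,0)$, that is,
$$V_i\psi_i+(\mathcal G\psi)_i=0,\qquad\varphi_iV_i+(\mathcal G\varphi)_i=0.\tag{3.3}$$

The off-diagonal entries of $V_i+V_i^*$ vanish, and so do its first two diagonal entries. Since the $u_j$ are unitary, the remaining two entries are
$$g_i^*u_i+u_i^*g_i=\sum_ja_{ij}(u_i-u_j)^*(u_i-u_j),\qquad u_ig_i^*+g_iu_i^*=\sum_ja_{ij}(u_i-u_j)(u_i-u_j)^*.$$
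Hence $V_i+V_i^*\le\lambda$. Represent the algebra faithfully on a Hilbert space and differentiate $\|e^{tV_i}\zeta\|^2$ for a vector $\zeta$. This yields
$$\|e^{tV_i}\|\le e^{\lambda t/2}\quad\text{for all }t\ge0.\tag{3.4}$$

If the path jumps at the times $t_1<\dots<t_k$ in $(t,t')$, form the ordered product
$$\Pi_{t,t'}:=e^{(t_1-t)V(\xi_t)}\,e^{(t_2-t_1)V(\xi_{t_1})}\cdots e^{(t'-t_k)V(\xi_{t_k})}.$$
Set
$$W:=\tfrac12\,\varphi(\xi_0)\,\Pi_{0,\tau}\,\psi(\xi_\tau).\tag{3.5}$$
For each fixed sequence of visited states, $W$ is continuous in the jump times, so it is strongly measurable. Its norm bound follows from (3.4).

Fix $t$ and condition on $\xi_t=i$. The process $r\mapsto\Pi_{t,r}$ is continuous, with derivative $\Pi_{t,r}V(\xi_r)$ between jumps. The compensation formula and the first identity in (3.3) give
$$\mathbb E\big[\Pi_{t,\tau}\psi(\xi_\tau)\mid\xi_t=i\big]=\psi_i+\int_t^\tau\mathbb E\big[\Pi_{t,r}\,(V\psi+\mathcal G\psi)(\xi_r)\mid\xi_t=i\big]dr=\psi_i.$$
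Similarly, $r\mapsto\Pi_{t-r,t}$ has derivative $V(\xi_{t-r})\Pi_{t-r,t}$. The same formula for the reversed past and the second identity in (3.3) give
$$\mathbb E\big[\varphi(\xi_0)\Pi_{0,t}\mid\xi_t=i\big]=\varphi_i+\int_0^t\mathbb E\big[(\varphi V+\mathcal G\varphi)(\xi_{t-r})\,\Pi_{t-r,t}\mid\xi_t=i\big]dr=\varphi_i.$$
Finally, $\Pi_{0,\tau}=\Pi_{0,t}\Pi_{t,\tau}$, and the past and the future are conditionally independent. Therefore $\mathbb E[W\mid\xi_t=i]=\frac12\varphi_i\psi_i=u_i$. $\triangle$

**Theorem 3.4 (bounded representation in spaces of operator type).** *Every space of operator type has the representation property with $\beta=21/5$. Moreover, $U$ can be chosen so that $\|U\|\le\frac{21}5\sqrt\tau$ on every path.*

**Proof.** A contractive projection can be applied to $U$, so we may assume that $Y$ is a $C^*$-algebra $\mathfrak A$. Let $\mathfrak A^+$ be $\mathfrak A$ if it is unital, and its unitization otherwise. For $b\in\mathfrak A$ with $\|b\|\le\frac12$ consider the Halmos dilation
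$$u(b):=\begin{pmatrix}(1-bb^*)^{1/2}&b\\-b^*&(1-b^*b)^{1/2}\end{pmatrix}\in M_2(\mathfrak A^+).$$
It is unitary because $(1-bb^*)^{1/2}b=b(1-b^*b)^{1/2}$.

Write $\sqrt{1-t}=1-\sum_{k\ge1}c_kt^k$, where $c_k\ge0$. For $\|b\|,\|b'\|\le\frac12$, telescoping gives
$$\|(bb^*)^k-(b'b'^*)^k\|\le2k\,2^{1-2k}\|b-b'\|,$$
and the same bound holds for the powers of $b^*b$. The sum $\sum_kc_k\,2k\,2^{1-2k}$ is the derivative of $1-\sqrt{1-r^2}$ at $r=\frac12$, which equals $1/\sqrt3$. Consequently,
$$\|u(b)-u(b')\|\le\big(1+1/\sqrt3\big)\|b-b'\|.$$

Given $y_i$ satisfying (3.1), put $u_i:=u\big(y_i/(2\sqrt\tau)\big)$. Since $(1+1/\sqrt3)^2<5/2$, Lemma 3.3 applies in $\mathfrak B=M_2(\mathfrak A^+)$ with $\lambda=5/(8\tau)$. Define $U:=2\sqrt\tau\,W_{12}$, where $W_{12}$ is the upper right entry of $W$. Then $\mathbb E[U\mid\xi_t=i]=y_i$ and
$$\|U\|\le3e^{5/16}\sqrt\tau<\tfrac{21}5\sqrt\tau.$$

It remains to check that $U$ takes values in $\mathfrak A$ in the nonunital case. Apply entrywise the character of $\mathfrak A^+$ with kernel $\mathfrak A$. It sends $u_i$ to the identity matrix and $V_i$ to zero. By (3.5) it sends $W$ to the identity matrix, and so $W_{12}\in\mathfrak A$. $\triangle$

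The convexity of the graph enters in the next step. We solve the inclusion for the random right-hand side $U$ and average the solutions.

**Theorem 3.5 (from representations to selections).** *Let $X$ be 2-convex with constant $\gamma$, and let $Y$ have the representation property with constant $\beta$. Suppose that $\mathbb B_\delta(\bar y)\subset F(\mathbb B_R(\bar x))$. Then $F^{-1}$ has a selection $s$ on $\mathbb B_{\delta/\beta}(\bar y)$ with Lipschitz constant at most $5\gamma\beta R/\delta$ such that*
$$s\big(\bar y+t(y-\bar y)\big)=\bar x+t\big(s(y)-\bar x\big)\quad\text{for }y\in\mathbb B_{\delta/\beta}(\bar y),\ 0\le t\le1.\tag{3.6}$$

**Proof.** After translation and scaling we have $(\bar x,\bar y)=(0,0)$ and $\delta=R=1$. Put
$$G:=\operatorname{gph}F\cap(\mathbb B_X\times Y),\qquad\rho:=1/\beta,\qquad L:=2\gamma\beta.$$
The set $G$ is closed and convex and contains the origin. For $y\in\mathbb B_Y$ the set $S(y):=\{x\mid(x,y)\in G\}$ is nonempty, convex, and weakly compact. For each $u\in Y\setminus\{0\}$ choose any $h(u)\in\|u\|\,S(u/\|u\|)$, and let $h(0):=0$. Then $\|h(u)\|\le\|u\|$ and $(h(u),u)\in\|u\|\,G$.

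*Step 1: a weighted estimate.* Fix distinct points $y_1,\dots,y_n\in\rho\mathbb B_Y$, $n\ge2$. Fix also weights $m_{ij}=m_{ji}>0$, $i\ne j$, with total sum $1$. We claim that there are $x_i\in S(y_i)$ with
$$\sum_{i\ne j}m_{ij}\frac{\|x_i-x_j\|^2}{\|y_i-y_j\|^2}\le L^2.\tag{3.7}$$
Define a reversible chain and a time horizon by
$$\pi_i:=\sum_{j\ne i}m_{ij},\qquad a_{ij}:=\frac{m_{ij}}{\pi_i\|y_i-y_j\|^2},\qquad\tau:=\rho^2.$$
Then (3.1) holds and $\beta^2\tau=1$. Let $U$ satisfy (3.2). For the measures (2.2) we get
$$\int U\,d\nu_i=y_i,\qquad\int\|U\|\,d\nu_i\le1,\qquad\mathbb E\|U\|^2\le1.$$

Choose simple functions $U_k\to U$ almost surely with $\|U_k\|\le\|U\|$, and set
$$(x_i^k,y_i^k):=\int\big(h(U_k),U_k\big)\,d\nu_i.$$
This is a finite combination of points of $G$ with nonnegative coefficients whose sum is $\int\|U_k\|\,d\nu_i\le1$. Since $0\in G$, it belongs to $G$. Lemma 2.2 with $v=h(U_k)$ shows that the vectors $x_i^k$ satisfy (3.7), because $4\gamma^2/\tau=L^2$.

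By dominated convergence $y_i^k\to y_i$, and along a subsequence $x_i^k\to x_i$ weakly for all $i$. The set $G$ is weakly closed, and the left-hand side of (3.7) is weakly lower semicontinuous. This proves the claim.

*Step 2: removing the weights.* The left-hand side of (3.7) is convex and weakly lower semicontinuous in $(x_i)\in\prod_iS(y_i)$, and it is linear in $(m_{ij})$. The sets $S(y_i)$ are bounded, so Step 1 extends by continuity to nonnegative symmetric weights. The minimax theorem then gives $x_i\in S(y_i)$ with
$$\|x_i-x_j\|\le L\|y_i-y_j\|\quad\text{for all }i,j.$$
The product $\prod_{y\in\rho\mathbb B_Y}S(y)$ is compact in the product of the weak topologies, and each Lipschitz inequality defines a closed subset of it. By the finite intersection property, $S$ has an $L$-Lipschitz selection $s_0$ on $\rho\mathbb B_Y$.

*Step 3: the base point.* Put $s(0):=0$ and
$$s(y):=\frac{\|y\|}\rho\,s_0\Big(\frac{\rho y}{\|y\|}\Big)\quad\text{for }0<\|y\|\le\rho.$$
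By the convexity of $G$ this is a selection of $F^{-1}$. It satisfies (3.6) and $\|s(y)\|\le\beta\|y\|$. For $0<\|y\|\le\|y'\|\le\rho$ we have
$$\|s(y)-s(y')\|\le L\Big\|y-\frac{\|y\|}{\|y'\|}y'\Big\|+\frac{\|y'\|-\|y\|}\rho\le(2L+\beta)\|y-y'\|.$$
Since $2L+\beta\le5\gamma\beta$, the proof is complete. $\triangle$

**Proof of Theorem 3.1.** Assertion (i) follows from Theorems 3.4 and 3.5 with $\beta=21/5$.

To prove (ii), take $\kappa>\operatorname{reg}F(\bar x,\bar y)$. Estimate (1.1) at $x=\bar x$, with a modulus smaller than $\kappa$, gives
$$\mathbb B_\delta(\bar y)\subset F\big(\mathbb B_{\kappa\delta}(\bar x)\big)\quad\text{for all small }\delta>0.\tag{3.8}$$
Hence $\operatorname{sel}F(\bar x,\bar y)\le21\gamma\kappa$ by (i).

Conversely, let $s$ be an $L$-Lipschitz selection on $\mathbb B_r(\bar y)$ with $s(\bar y)=\bar x$. Testing the inequality in (1.2) at the points $(s(y),y)$ gives $\|y^*\|\le L+\varepsilon/r$. Thus $\operatorname{reg}F(\bar x,\bar y)\le L$. $\triangle$

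**Corollary 3.6 (global selections).** *Let $X$ and $Y$ be as in Theorem 3.1.*

(i) *The inverse $F^{-1}$ has a locally Lipschitz selection on $\operatorname{int}(\operatorname{rge}F)$.*

(ii) *If $\operatorname{gph}F$ is a cone and $\operatorname{rge}F=Y$, then for every $\kappa>\operatorname{reg}F(0,0)$ the inverse has a positively homogeneous $21\gamma\kappa$-Lipschitz selection on all of $Y$.*

**Proof.** For (i), combine the local selections by a locally finite, locally Lipschitz partition of unity. The result is a selection because the values of $F^{-1}$ are convex. For (ii), take the selection of Theorem 3.5 corresponding to (3.8) and extend it by homogeneity using (3.6). $\triangle$

## 4 Selections in the Scale of Lebesgue Spaces

We say that a pair $(X,Y)$ has the *selection property* if $\operatorname{sel}F(\bar x,\bar y)<\infty$ for every closed and convex $F\colon X\rightrightarrows Y$ and every $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar y\in\operatorname{int}(\operatorname{rge}F)$. By Theorem 3.5 and (3.8), this holds when $X$ is 2-convex and $Y$ has the representation property.

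For smooth ranges the representation is much simpler, since the decomposition of [15, 16] provides it directly.

**Proposition 4.1 (smooth ranges and products).** *A 2-smooth space $Z$ with constant $\sigma$ has the representation property with $\beta=1+\sigma$. If $Y_0$ is of operator type, then $Z\times Y_0$ with the maximum norm has the property with $\beta=6+\sigma$.*

**Proof.** Given (3.1) in $Z$, put
$$U:=\frac12\Big[y(\xi_0)+y(\xi_\tau)-\int_0^\tau(\mathcal Gy)(\xi_r)\,dr\Big].$$
For each $t$ we have $U=y(\xi_t)+\frac12(M'+M'')$. Here $M'$ and $M''$ are the terminal values of the martingale of Lemma 2.1, with $J_{ij}=y_j-y_i$, for the future and for the reversed past. Given $\xi_t=i$, Lemma 2.1(i) shows that both have mean zero and $L_2$-norm at most $\sigma\sqrt\tau$. This proves (3.2).

For the product, represent the two components separately and use the triangle inequality. $\triangle$

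The next example is an obstruction with no linear counterpart.

**Example 4.2 (failure from $\ell_2$ to $\ell_p$ for $1<p<2$).** Equip $\mathbb R^n$ with the normalized norms $|a|_r:=(n^{-1}\sum_k|a_k|^r)^{1/r}$. Realize $Y=\ell_p$ as the $\ell_p$-sum of the blocks $(\mathbb R^n,|\cdot|_p)$, and $X=\ell_2$ as the $\ell_2$-sum of the blocks $(\mathbb R^n,|\cdot|_2)$. With $N_n:=\log(n+2)$ define the closed and convex multifunction
$$F(x):=\Big\{y\in Y\ \Big|\ \big|N_n^{1-p/2}x_n-y_n\big|_1\le N_n^{1-p}\ \text{ for all }n\Big\}.$$

Given $y\in\mathbb B_Y$, let $\widetilde y_n$ be obtained from $y_n$ by replacing with zero the entries whose modulus exceeds $N_n$. Then
$$|\widetilde y_n-y_n|_1\le N_n^{1-p}|y_n|_p^p,\qquad|\widetilde y_n|_2^2\le N_n^{2-p}|y_n|_p^p.$$
Taking $x_n:=N_n^{p/2-1}\widetilde y_n$ shows that $\mathbb B_Y\subset F(\mathbb B_X)$. Thus $F$ is metrically regular around $(0,0)$.

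Suppose that $s$ is an $L$-Lipschitz selection of $F^{-1}$ on $\rho\mathbb B_Y$. For $\epsilon\in\{-1,1\}^n$ let $y^\epsilon$ equal $\rho\epsilon$ in the $n$th block and zero elsewhere. Changing one sign moves $y^\epsilon$ by $2\rho n^{-1/p}$. For large $n$, the $n$th constraint and the inequality $|\cdot|_2\ge|\cdot|_1$ give
$$\|s(y^\epsilon)-s(y^{-\epsilon})\|\ge N_n^{p/2-1}\big(2\rho-2N_n^{1-p}\big)\ge\rho N_n^{p/2-1}.$$
By Enflo's inequality [22], for a map of the $n$-cube into a Hilbert space the mean squared length of the diagonals is at most $n$ times that of the edges. Hence
$$N_n^{p-2}\le4L^2n^{1-2/p},$$
which fails for large $n$. So $F^{-1}$ has no Lipschitz selection on any neighborhood of the origin.

**Theorem 4.3 (classification of Lebesgue pairs).** *Let $1<q<\infty$ and $1\le p\le\infty$. The pair $(X,Y)=(L_q[0,1],L_p[0,1])$ has the selection property if and only if $p=1$ or $q\le2\le p$.*

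**Proof.** *The case $q\le2\le p$.* Use Theorem 3.1 if $p=\infty$. Use Proposition 4.1 and Theorem 3.5 if $p<\infty$.

*The case $p=1$.* By (3.8) we may assume that $(\bar x,\bar y)=(0,0)$ and $\mathbb B_Y\subset F(\mathbb B_X)$. Let $e_k$ be the normalized indicators of the dyadic intervals of level $n$, and let $P_n$ be the conditional expectation onto their span. Choose $x_k^\pm\in F^{-1}(\pm e_k)\cap\mathbb B_X$ and define
$$s_n\Big(\sum_kb_ke_k\Big):=\sum_k\big(b_k^+x_k^++b_k^-x_k^-\big)\quad\text{for }\sum_k|b_k|\le1.$$
This is a 1-Lipschitz selection on the unit ball of the span, and it vanishes at zero. Since $P_ny\to y$, the weak limit of $s_n(P_ny)$ along a fixed free ultrafilter defines a 1-Lipschitz selection on $\mathbb B_Y$ that vanishes at zero.

*The case $1<p<2$.* Take an isomorphic embedding $\iota\colon\ell_2\to L_q$ and a bounded operator $P\colon L_p\to\ell_p$ with a bounded linear right inverse. With $F$ from Example 4.2, put $\widetilde F(\iota x):=P^{-1}(F(x))$, and let $\widetilde F$ be empty outside $\iota(\ell_2)$. Then $\widetilde F$ is closed and convex, and $0\in\operatorname{int}(\operatorname{rge}\widetilde F)$. A Lipschitz local selection of $\widetilde F^{-1}$ would give one of $F^{-1}$, which is impossible.

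*The case $q>2$ and $p\ge2$.* By [23], $L_r$ contains an uncomplemented copy of $\ell_2$ for each $1<r<2$. By duality, there is a bounded surjection $Q\colon L_q\to\ell_2$ with no bounded linear right inverse.

Realize $L_p$ on $\Delta:=\{-1,1\}^{\mathbb N}$ with the uniform probability $\mu$ and the coordinate functions $r_k$. Put $By:=(\int yr_k\,d\mu)_k\in\ell_2$ and
$$F(x):=\{y\in L_p\mid By=Qx\}.$$
The graph of $F$ is a closed subspace, and $\operatorname{rge}F=L_p$. Suppose that $F^{-1}$ has a Lipschitz selection near zero, and restrict it to an open ball of $C(\Delta)$.

A Lipschitz map from an open subset of a separable space into a reflexive space has a point of Gâteaux differentiability [24, Theorem 6.42]. Its derivative there is a bounded linear operator $S\colon C(\Delta)\to L_q$ with $QS=B$. Fix $m>q$. Every bounded operator from $C(\Delta)$ into a space of cotype $q$ is $m$-summing [12, Theorem 11.14]. Pietsch's domination theorem therefore gives a probability $\nu$ on $\Delta$ and a constant $c$ with
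$$\|Sy\|\le c\|y\|_{L_m(\nu)}\quad\text{for all }y\in C(\Delta).$$

Let $E_n$ be the union of the cylinders of level $n$ whose $\nu$-measure is at most $12$ times their $\mu$-measure. Then $\mu(\Delta\setminus E_n)\le1/12$. For $b\in\ell_2^n$ put $r_b:=\sum_{k\le n}b_kr_k$. Since $\int r_b^4\,d\mu\le3\|b\|^4$, the Cauchy–Schwarz inequality gives
$$\int_{E_n}r_b^2\,d\mu\ge\tfrac12\|b\|^2.$$
So the symmetric operator $\Gamma_nb:=B(\mathbf 1_{E_n}r_b)$ on $\ell_2^n$ is invertible, with $\|\Gamma_n^{-1}\|\le2$.

Define $R_nb:=S\big(\mathbf 1_{E_n}r_{\Gamma_n^{-1}b}\big)$. Then $QR_nb=b$. By the choice of $E_n$ and Khintchine's inequality, $\sup_n\|R_n\|<\infty$. Compose $R_n$ with the coordinate projection of $\ell_2$ onto $\ell_2^n$ and pass to a cluster point in the weak operator topology. This gives a bounded linear right inverse of $Q$, a contradiction. $\triangle$

## 5 Applications to Infinite Systems

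We now consider the model of [3, Section 4]:
$$F(x):=\begin{cases}\big\{(z,p)\in Z\times\ell_\infty(T)\ \big|\ Ax=z,\ f_t(x)\le p_t\text{ for }t\in T\big\}&\text{if }x\in C,\\ \emptyset&\text{otherwise,}\end{cases}\tag{5.1}$$
where $T$ is an arbitrary index set and the product carries the maximum norm. If only the inequalities are present, a Lipschitz solution map is easy to construct: move toward a strong Slater point in proportion to $\|p\|$. This device does not handle perturbed equalities.

When equalities are perturbed in the uniform norm, the natural decision space is often $L_\infty$, which is not 2-convex. The next theorem covers such spaces by measuring the variation of the solution in a weaker norm.

**Theorem 5.1 (selections with two norms).** *Let $X$ be a dual Banach space, let $H$ be a Hilbert space, and let $\mathcal J\colon X\to H$ be a nonzero weak\*-to-weak continuous bounded linear operator. Let $Y$ be of operator type. Suppose that the graph of $F\colon X\rightrightarrows Y$ is convex and is closed in the product of the weak\* and norm topologies, and that $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar y\in\operatorname{int}(\operatorname{rge}F)$. Then for every $\kappa>\operatorname{reg}F(\bar x,\bar y)$ there is a selection $s$ of $F^{-1}$ near $\bar y$ such that*
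$$\|s(y)-\bar x\|\le5\kappa\|y-\bar y\|,\qquad\|\mathcal Js(y)-\mathcal Js(y')\|\le21\kappa\|\mathcal J\|\,\|y-y'\|.\tag{5.2}$$

**Proof.** Assume that $(\bar x,\bar y)=(0,0)$, and take $\delta$ from (3.8). Define $\widetilde F\colon H\rightrightarrows Y$ by
$$\widetilde F(h):=\bigcup\big\{F(x)\ \big|\ \|x\|\le\kappa\delta,\ \mathcal Jx=h\big\}.$$
Its graph is convex, and it is closed by the weak\* compactness of balls in $X$. Furthermore, $\delta\mathbb B_Y\subset\widetilde F(\kappa\delta\|\mathcal J\|\mathbb B_H)$.

Theorems 3.4 and 3.5 give a $21\kappa\|\mathcal J\|$-Lipschitz selection $\widetilde s$ of $\widetilde F^{-1}$ on $\rho\mathbb B_Y$, $\rho:=5\delta/21$, which satisfies (3.6). For $\|y\|=\rho$ choose $s(y)\in F^{-1}(y)$ with $\|s(y)\|\le\kappa\delta$ and $\mathcal Js(y)=\widetilde s(y)$. Put $s(ty):=ts(y)$ for $0\le t\le1$. By convexity $s$ is a selection of $F^{-1}$, and $\mathcal Js=\widetilde s$. This gives (5.2). $\triangle$

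**Corollary 5.2 (solution maps of infinite convex systems).** *In (5.1), let $X$ and $\mathcal J$ be as in Theorem 5.1, and let $Z$ be of operator type. Assume that:*

- *$C$ is convex and weak\* closed;*
- *each $f_t$ is convex and weak\* lower semicontinuous;*
- *the linear operator $A\colon X\to Z$ has a graph closed in the product of the weak\* and norm topologies.*

*If $(\bar z,0)\in F(\bar x)\cap\operatorname{int}(\operatorname{rge}F)$, then for every $\kappa>\operatorname{reg}F(\bar x,(\bar z,0))$ the system has a solution map $s(z,p)$ near $\bar y=(\bar z,0)$ that satisfies (5.2).*

**Proof.** The space $Z\times\ell_\infty(T)$ is of operator type, and the assumptions make the graph of (5.1) convex and closed in the required topology. Apply Theorem 5.1. $\triangle$

The set $C$ may have empty interior, and no boundedness condition is imposed on the functions $f_t$. For example, let $X=L_\infty(\mu)$ with $\mu$ a probability, and let $\mathcal J$ be the inclusion into $L_2(\mu)$. The solution map is then calm in $L_\infty$ and Lipschitz in $L_2$.

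The weaker norm in (5.2) is needed. The Rademacher coefficient map $L_\infty\to\ell_2$ is a weak\* continuous surjection. A Lipschitz local right inverse would extend homogeneously to a global one, and [10] would then give a linear right inverse. This is impossible, since $L_\infty$ has no complemented copy of $\ell_2$.

Our last result drops the convexity of the constraint map and allows an arbitrary metric space of parameters.

**Corollary 5.3 (implicit functions under Robinson's condition).** *Let $X$ be Hilbert, let $Y$ be of operator type, and let $C\subset X$ and $K\subset Y$ be closed and convex. Let $\Theta$ be a metric space, and let $g\colon X\times\Theta\to Y$ satisfy $g(\bar x,\bar\theta)\in K$ with $\bar x\in C$. Suppose that $g$ is $\ell$-Lipschitz in $\theta$ near $(\bar x,\bar\theta)$. Suppose also that there is a bounded linear operator $A$ such that, for each $\eta>0$,*
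$$\|g(x,\theta)-g(x',\theta)-A(x-x')\|\le\eta\|x-x'\|\tag{5.3}$$
*for all $x,x'$ near $\bar x$ and $\theta$ near $\bar\theta$. Put $F(x):=g(\bar x,\bar\theta)+A(x-\bar x)-K$ for $x\in C$ and $F(x):=\emptyset$ otherwise, and assume that $0\in\operatorname{int}(\operatorname{rge}F)$.*

*Then for every $\kappa>\operatorname{reg}F(\bar x,0)$ there is a $21\kappa\ell$-Lipschitz map $x(\cdot)$ near $\bar\theta$ such that*
$$x(\bar\theta)=\bar x,\qquad x(\theta)\in C,\qquad g(x(\theta),\theta)\in K.$$

**Proof.** Theorem 3.1 gives an $L$-Lipschitz selection $s$ of $F^{-1}$ on a ball $\rho\mathbb B_Y$, with $s(0)=\bar x$ and $0<L<21\kappa$. Choose $\eta>0$ so that $L\eta<1$ and $L/(1-L\eta)\le21\kappa$. Put
$$e(x,\theta):=g(x,\theta)-g(\bar x,\bar\theta)-A(x-\bar x).$$
Take $r>0$ so small that $\eta r\le\rho/2$ and that both estimates on $g$ hold on $\mathbb B_r(\bar x)$ for $\theta$ near $\bar\theta$.

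For such $\theta$ with $\ell\,d(\theta,\bar\theta)\le\min\{\rho/2,\ (1-L\eta)r/L\}$, the map $x\mapsto s(-e(x,\theta))$ sends $\mathbb B_r(\bar x)$ into itself and is an $L\eta$-contraction. Its fixed point $x(\theta)$ satisfies $-e(x(\theta),\theta)\in F(x(\theta))$. This means that $x(\theta)\in C$ and $g(x(\theta),\theta)\in K$. Finally, $x(\bar\theta)=\bar x$ and
$$\|x(\theta)-x(\theta')\|\le\frac{L\ell}{1-L\eta}\,d(\theta,\theta'),$$
which completes the proof. $\triangle$

**Concluding Remarks.** The Lipschitz conclusion of Theorem 3.1 cannot be raised to Fréchet differentiability, even at one point. Take $X=Y=\ell_2$ and $F(x):=\{y\mid|y_n|\le x_n\text{ for all }n\}$. For any local selection $s$ and small $t>0$, the $n$th coordinate of $s(y+te_n)+s(y-te_n)-2s(y)$ is at least $2t-2s_n(y)$, which tends to $2t$ as $n\to\infty$.

We have not optimized the constant $21$ and do not know its best value. We also do not know whether the selection property holds for Hilbert $X$ when $Y$ is the trace class or the disc algebra.
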